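\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{\mathsf T}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}

\title[Separable effects and scheduled visits]{Partial identification of separable effects when time-varying common causes are measured only at scheduled visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Identification of separable effects in competing event settings relies on the history of the common causes of the two events, yet trials usually measure these causes only at scheduled visits. We study what $K$ equally spaced visits and exact event times can identify. We assume that the hazards are at most a known constant $\Lambda$, and that the history recorded at a visit screens off the earlier course of the common causes, as it does for any Markov process measured without error. Under $A_Y$ partial isolation, a backward recursion gives the endpoints of the identified set at every observed law, up to $10\Lambda^2/K$ and a term for covariate effects of treatment that leave no trace at the visits. For smooth diffusions with unit volatility, we find the exact $K^{-1/2}$ term of these endpoints. We then show that the isolation conditions determine the worst-case width of the identified set. Under full isolation it has order $K^{-1/2}$, which improves to $(\log K)^{N-2}/K$ for a Markov covariate with $N$ levels. If the covariate processes in the two arms have bounded divergence, it has order $K^{-1/2}$ under $A_Y$ partial isolation, and does not tend to zero under a covariate partition alone. The vanishing rates need no smoothness and are attained by the ordinary g-formula. For the risk under elimination of censoring, we obtain the identified set and its largest possible width exactly, for every $K$. This width is asymptotic to $\Lambda/\sqrt{2\pi K}$.
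\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
A treatment can raise the risk of an event merely by keeping people alive long enough to experience it \cite{young}. For example, intensive blood pressure therapy may lead to more kidney injuries because it harms the kidneys, because it prevents deaths, or both. Separable effects distinguish these explanations by assigning different values to two components of the treatment, $A_Y$ and $A_D$ \cite{jasa,rr,didelez}.

Stensrud et al.\ \cite{source} extended this approach to settings with time-varying common causes of the two events, such as blood pressure. They introduced isolation conditions, which determine how the effects can be interpreted. They also showed that a g-formula \cite{robins86} identifies the effects, with or without isolation, when the measured covariates can be partitioned so that four dismissible component conditions hold. In their analysis of the SPRINT trial \cite{sprint}, blood pressure was scheduled to be measured every three months for most of the follow-up, and they noted that their conditions could therefore hold only approximately. They did not quantify the error, or ask whether another use of the same data could avoid it.

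It is not evident that frequent visits make the error small. Suppose that there are $K$ intervals between visits. Individuals who have an event never contribute their next measurement, so each interval distorts the covariate distribution of the survivors by an amount of order $1/K$. Adding the $K$ distortions gives a bound that does not shrink. Smoothness of the hazards and of the covariate paths would give a better bound, but these are assumptions about the periods in which nothing is measured.

Here we study the problem without such assumptions. We assume bounded hazards and that the recorded history is sufficient at each visit. The distortions then matter only to the extent that an individual's prognosis changes between visits, and martingale inequalities limit the total change. This leads to bounds that can be computed from the observed law, and to the exact order of the worst-case width of the identified set. Our main finding is that, with scheduled visits, the isolation conditions govern identification as well as interpretation. Under full isolation the width tends to zero uniformly over all covariate dynamics. Under $A_Y$ partial isolation it does so given a quantitative form of positivity. Without isolation it need not tend to zero, even if the covariate partition is known. We also solve the corresponding problem for censoring exactly.

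Existing continuous-time results on separable effects \cite{ms} and on the g-formula \cite{rytgaard,ryalen} suppose that the relevant covariates are fixed at baseline or are recorded when they change. The bias from intermittent observation has been discussed for time-varying treatments \cite{hernan,zhang,sun}. The closest work is that of Zhang, Joffe and Small \cite{zhang}, who use Markov conditions to obtain point identification within structural nested models. We impose no model on the effect and seek the identified set. Bounds under dependent censoring go back to \cite{peterson,slud}. Quantile formulas and backward recursions for sharp bounds are known from sensitivity analysis \cite{dorn,tan,alvarez}, and we use both devices. Three further ideas come from other fields: the maximal variation of a bounded martingale \cite{mz}, the analysis of the coin problem for branching programs \cite{bv,steinberger,svw}, and the composition theorem of differential privacy \cite{kov}.

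Section \ref{sec:data} describes the observed data, and Section \ref{sec:model} the estimand and assumptions. In Section \ref{sec:bounds}, we bound the separable effects at a given observed law. In Section \ref{sec:rates}, we relate the isolation conditions to the number of visits required. Section \ref{sec:cens} treats censored data, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Observed data structure}
\label{sec:data}
Individuals are randomized to $A\in\{0,1\}$ and followed over $[0,1]$. Let $T$ be the time of the first event, with $T=\infty$ if none occurs. This event is either the event of interest $Y$ (e.g.\ kidney injury) or the competing event $D$ (e.g.\ death), and its time and type are recorded. Visits take place at $t_k=k/K$, $k=0,\dots,K$. Covariates $L_k$ are measured at $t_k$ if $T>t_k$, and $L_0$ precedes randomization. We write $I_k=(t_k,t_{k+1}]$ and $\bar L_k=(L_0,\dots,L_k)$, and let $Y_k$ and $D_k$ indicate the two events by $t_k$. There is no censoring until Section \ref{sec:cens}.

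Consider the individuals in arm $a$ with $T>t_k$ and $\bar L_k=h$. The observed law consists of the law of $L_0$ and, for each $a$, $k$ and $h$,
\begin{itemize}
\item the cause-specific hazards $\alpha_a(t\mid h)$ of $Y$ and $\beta_a(t\mid h)$ of $D$, for $t\in I_k$;
\item the law $\nu_a(dl\mid h)$ of $L_{k+1}$ among those with $T>t_{k+1}$.
\end{itemize}
Let $s_a(h)=\exp\{-\int_{I_k}(\alpha_a+\beta_a)\,dt\}$ be the probability of remaining event-free through $I_k$. We often suppress $k$ and $h$, and write $\nu[f]=\int f\,d\nu$. All spaces are standard Borel, and $\TV$ denotes total variation distance, with values in $[0,1]$.

\section{Separable effects and isolation conditions}
\label{sec:model}
As in \cite{source}, treatment has components $A_Y$ and $A_D$, and assigning $A=a$ is equivalent to assigning $A_Y=A_D=a$. We study
\[
\psi=\Pr(Y_K^{a_Y=1,a_D=0}=1),
\]
and write $E_{10}$ for expectation under this assignment. Contrasting $\psi$ with the risk in arm $0$ gives an $A_Y$ separable effect, and contrasting it with the risk in arm $1$ gives an $A_D$ separable effect. The other two effects follow by relabelling the arms.

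\subsection{Conditions on the process between visits}
Let $\omega$ denote the course that the common causes follow during $I_k$ for as long as no event occurs. It is unobserved, takes values in an arbitrary space, and determines the value $l=l(\omega)$ recorded at the next visit. By a \emph{model} we mean a specification of the process under all four assignments $(a_Y,a_D)$ that satisfies the following conditions.
\begin{enumerate}
\item[1.] Sufficiency of the visit history: given $T>t_k$ and the entire past, $\omega$ has a law $\mu_{a_Y,a_D}(d\omega\mid h)$ that depends on the past only through $\bar L_k=h$.
\item[2.] Dismissible components given the full course: given the past and $\omega$, the hazards of $Y$ and $D$ on $I_k$ are $\lambda^Y_{a_Y}(t,h,\omega)$ and $\lambda^D_{a_D}(t,h,\omega)$.
\item[3.] Bounded hazards: these hazards lie in $[0,\Lambda]$, where $\Lambda>0$ is known.
\item[4.] Positivity: $\mu_{0,0}(\cdot\mid h)$ and $\mu_{1,1}(\cdot\mid h)$ are mutually absolutely continuous.
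\end{enumerate}

Conditions 1 and 2 hold if the common causes form a Markov process $Z_t$, each hazard is a function of $(t,Z_t)$ and its own treatment component, and $L_k=Z_{t_k}$. They also allow arbitrary dependence on the past if each visit recovers the course since the previous one. Conversely, every model has the Markov form: take $Z_{t_k}=\bar L_k$, and $Z_t=(\bar L_k,\omega)$ strictly between visits. The conditions exclude a common cause with lasting effects that the visits never reveal.

A model is \emph{compatible} with an observed law if its assignments $(0,0)$ and $(1,1)$ generate that law. The \emph{identified set} within a class of models is the set of values of $\psi$ over its compatible members.

\subsection{Isolation conditions}
The conditions of \cite{source} take the following form here. We let each weaker condition include the stronger ones.
\begin{itemize}
\item \emph{Full isolation}: $\mu_{a_Y,a_D}$ depends on neither component.
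\item \emph{$A_Y$ partial isolation}: $\mu_{a_Y,a_D}=\mu_{a_D}$. This is the condition used in \cite{source} for the blood pressure example.
\item \emph{$Z_k$ partition}: the common causes consist of two known blocks, $Z_{A_Y}$ and $Z_{A_D}$. The course $\omega$ is a finite sequence of updates of one block at a time, and the law of each update, given the past, depends only on the component of that block.
\end{itemize}

\subsection{The g-formula applied to the visits}
Let $\bar d_a$ be the probability of $D_{k+1}=1$, and $\bar y_a$ the probability of $Y_{k+1}=1$ given $D_{k+1}=0$, both conditional on $T>t_k$, $\bar L_k=h$ and $A=a$. For a function $v$ of $\bar L_{k+1}$, put
\begin{equation}
\sG v=(1-\bar d_0)\{\bar y_1+(1-\bar y_1)\nu_0[v]\}.
\label{eq:g}
\end{equation}
Set $v^g_K=0$, $v^g_k=\sG v^g_{k+1}$ and $\psi^g=E\,v^g_0(L_0)$. This is the g-formula of \cite{source} with the partition $L_{A_D,k}=L_k$. The partition $L_{A_Y,k}=L_k$ replaces $\nu_0$ by $\nu_1$. In general $\psi^g\ne\psi$, because $\omega$ is an unmeasured common cause of $Y_{k+1}$, $D_{k+1}$ and $L_{k+1}$.

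\section{Partial identification of separable effects}
\label{sec:bounds}
Throughout this section we assume $A_Y$ partial isolation. The $A_D$ component may then change the course of the covariates in ways that the next measurement does not reflect, for example through a transient fall in blood pressure. We quantify this by
\begin{align*}
\tau(h)&=\int \TV\{\mu_0(\cdot\mid h,l),\mu_1(\cdot\mid h,l)\}\,\mu_0(dl\mid h),\\
\gamma&=\frac1K\sum_{k=0}^{K-1}E_{10}\{I(T>t_k)\tau(\bar L_k)\}.
\end{align*}
Thus $\gamma=0$ if the course between two given measurements has the same law under both values of $a_D$. This holds under full isolation, and it permits $A_D$ to affect the measurements themselves.

\subsection{Bounds at a given observed law}
For a function $v$ of $\bar L_{k+1}$ with values in $[0,1]$, let $Q_0$ and $Q_1$ be the quantile functions of
\[
v\ \text{ under }\nu_0
\qquad\text{and}\qquad
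(1-v)\frac{d\nu_0}{d\nu_1}\ \text{ under }\nu_1,
\]
respectively. Put $J_a^+(x)=\int_{1-x}^1Q_a(u)\,du$ and $J_a^-(x)=\int_0^xQ_a(u)\,du$, and define
\begin{equation}
\sB^\pm v=s_0\nu_0[v]+\Lambda\int_{I_k}\Big\{J_0^\pm\Big(\frac{\alpha_0(t)}{\Lambda}\Big)+J_1^\pm\Big(\frac{\alpha_1(t)}{\Lambda}\Big)\Big\}\,dt.
\label{eq:B}
\end{equation}
The first term is the contribution of the survivors in arm $0$. The term $J_0^\pm$ restores those who had the event of interest under $a_Y=0$, and $J_1^\pm$ adds the events that occur under $a_Y=1$. Each places the events where they change the risk most, or least. Let
\[
v_K^\pm=0,\qquad v_k^\pm=\min(1,\sB^\pm v_{k+1}^\pm),\qquad \psi^\pm=E\,v_0^\pm(L_0).
\]
These quantities depend only on $\Lambda$ and the observed law.

\begin{theorem}
\label{thm:bounds}
Consider any observed law generated by a model with $A_Y$ partial isolation.
\begin{enumerate}
\item[(i)] Every compatible model with $A_Y$ partial isolation satisfies
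\[
\psi^--\Lambda\gamma-\frac{10\Lambda^2}{K}\ \le\ \psi\ \le\ \psi^++\Lambda\gamma+\frac{10\Lambda^2}{K}.
\]
\item[(ii)] There are compatible models with $A_Y$ partial isolation and $\gamma=0$ whose values of $\psi$ fill an interval with endpoints within $7\Lambda^2/K$ of $\psi^-$ and $\psi^+$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bounds}. Under the assumption $\gamma\le\gamma_0$, the infimum and supremum of the identified set are therefore within $\Lambda\gamma_0+10\Lambda^2/K$ of $\psi^-$ and $\psi^+$. The error does not depend on the dimension of the covariates or on the size of $d\nu_0/d\nu_1$.

\subsection{Covariates that follow a diffusion}
The distance between $\psi^-$ and $\psi^+$ can be of larger order than $1/K$ for a fixed and very regular process. Suppose that $L_k=Z_{t_k}\in\mathbb R^d$, where
\begin{equation}
dZ_t=b_{a_D}(t,Z_t)\,dt+dW_t
\label{eq:sde}
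\end{equation}
for a standard Brownian motion $W$, and that the hazards are functions of $(t,Z_t)$. Let $v(t,z)$ be the risk of $Y$ by time $1$ under the assignment $(1,0)$, given $T>t$ and $Z_t=z$. With $\phi$ and $\Phi$ the standard normal density and distribution function, let $U(x)=\phi\{\Phi^{-1}(x)\}$ and $U(0)=U(1)=0$. Define
\[
g=\Lambda\Big\{U\Big(\frac{\lambda_0^Y}{\Lambda}\Big)|\nabla v|+U\Big(\frac{\lambda_1^Y}{\Lambda}\Big)\big|\nabla v+(1-v)(b_1-b_0)\big|\Big\}.
\]

\begin{theorem}
\label{thm:diffusion}
Suppose that the data are generated by \eqref{eq:sde}, with hazards in $[0,\Lambda]$, and that the drifts and hazards are bounded and have bounded derivatives of all orders. Let $\psi$ be the true risk. Then, as $K\to\infty$,
\[
\sqrt K\,(\psi^\pm-\psi)\longrightarrow\pm\sigma,
\qquad
\sigma=E_{10}\int_0^{\min(T,1)}g(t,Z_t)\,dt .
\]
The true model has $\gamma=O(1/K)$ and $\psi^g-\psi=O(1/K)$.
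\end{theorem}

The proof is in Appendix \ref{app:diffusion}. By Theorem \ref{thm:bounds}, if $\gamma_0=o(K^{-1/2})$, then the identified set has endpoints $\psi^g\pm\sigma K^{-1/2}+o(K^{-1/2})$. The g-formula is accurate to order $1/K$ for this process, but when $\sigma>0$ the data and Conditions 1--4 cannot establish that accuracy. Any narrower interval rests on further assumptions about the periods between visits.

\section{Isolation conditions and the number of visits}
\label{sec:rates}
When a trial is planned, the observed law is not yet known. For a class of models, let $\mathcal W_K$ be the supremum of $|\psi-\psi'|$ over pairs of its members with the same observed law. This is the worst-case width of the identified set. Every functional of the observed law has worst-case error at least $\mathcal W_K/2$.

We call a model \emph{$N$-level Markov} if each $L_k$ takes at most $N$ values, and its kernels and hazards depend on $h$ only through $L_k$. To quantify positivity, let $M_a$ be the law of the entire covariate course obtained by drawing $L_0$ and then drawing successively from $\mu_{a,a}$, ignoring events. Let $\mathcal I=\mathrm{KL}(M_0\,\|\,M_1)$. For example, \eqref{eq:sde} has $\mathcal I\le\sup|b_1-b_0|^2/2$ for every $K$.

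\begin{theorem}
\label{thm:rates}
Fix $\Lambda>0$, $\mathcal I_0>0$ and $N\ge2$. Among models satisfying Conditions 1--4, the worst-case width has the following exact orders as $K\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Class of models & Order of $\mathcal W_K$\\
\hline
(a) & Full isolation, $N$-level Markov & $(\log K)^{N-2}/K$\\
(b) & Full isolation & $K^{-1/2}$\\
(c) & $A_Y$ partial isolation, $\mathcal I\le\mathcal I_0$ & $K^{-1/2}$\\
(d) & $A_Y$ partial isolation & $1$\\
(e) & $Z_k$ partition, $\mathcal I\le\mathcal I_0$ & $1$\\
\hline
\end{tabular}
\end{center}
In cases (a)--(c), the supremum of $|\psi^g-\psi|$ over the class has the same order. The orders in (c) and (d) are unchanged for $2$-level Markov models, and the order in (e) is unchanged if both blocks are binary.
\end{theorem}

The proof is in Appendix \ref{app:rates}, and the implied constants depend only on $\Lambda$, $\mathcal I_0$ and $N$. The least favourable models depend on $K$. In case (a), their covariate process has only $N$ states at all times, including between visits.

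The rates in (a) and (b) equal the spacing $1/K$ multiplied by the largest possible expected variation of a bounded martingale, which represents the prognosis. Over $K$ steps this variation can have order $\sqrt K$. With $N$ levels it is at most of order $(\log K)^{N-2}$, so each additional level costs one logarithm. Case (c) has a second source of error, because $A_D$ can change the covariates between visits. In case (e), one block can respond to treatment and transmit that response to the other before the next visit. The data then do not show which component was responsible.

A confidence interval that is valid throughout a class must cover both members of an indistinguishable pair with high probability, whatever the sample size $n$. Hence a length of order $n^{-1/2}$, uniformly over the class, requires $K$ to be at least of order $n$ in cases (b) and (c). No choice of $K$ achieves it in cases (d) and (e).

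\section{Censored data}
\label{sec:cens}
The same difficulty arises when the g-formula or inverse probability weighting is used to eliminate censoring \cite{rf}. Censoring may here mean loss to follow-up, the first departure from a sustained treatment strategy, or the competing event in a controlled direct effect \cite{young}. For this problem the bounds can be found without a remainder.

Consider a single arm and retain Condition 1. We now let $\omega$ also determine the \emph{outcome} $x$ of the interval in the absence of censoring. This is either an event, with its time and type, or survival, with the value $l$. Let $e(x)\in I_k$ be the event time, or $t_{k+1}$ in the case of survival. Censoring occurs before $e(x)$ with hazard $\lambda^C(t,h,\omega)\in[0,\Lambda]$, and its time is recorded. The events themselves are unrestricted. We call this a \emph{censoring model}. The estimand $\psi_C$ is the risk of $Y$ by time $1$ when $\lambda^C$ is set to zero.

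Among those who are event-free and uncensored at $t_k$ with history $h$, we observe the subdensity $c(t)$ of the censoring time and the subprobability law $p(dx)$ of the uncensored outcomes. For a set $F$ of outcomes, let $R^F$ be the unique bounded solution of
\begin{equation}
R^F(t)=p\{x\in F,\ e(x)>t\}+\int_t^{t_{k+1}}\min\{c(u),\Lambda R^F(u)\}\,du,
\qquad t_k\le t<t_{k+1}.
\label{eq:flow}
\end{equation}
For a function $f$ of the outcome with values in $[0,1]$, put
\[
\mathsf C f=\int_0^1R^{\{f>y\}}(t_k)\,dy .
\]
Given a function $v$ of $\bar L_{k+1}$, let $f_v(x)$ equal $1$ for an event of interest, $0$ for a competing event, and $v(h,l)$ for survival with value $l$. Starting from $u_K^\pm=0$, define
\[
u_k^+=\mathsf C f_{u_{k+1}^+},\qquad u_k^-=1-\mathsf C(1-f_{u_{k+1}^-}).
\]

\begin{theorem}
\label{thm:cens}
The following hold for censoring models.
\begin{enumerate}
\item[(i)] For every $K$ and every observed law generated by such a model, the identified set for $\psi_C$ is exactly $[E\,u_0^-(L_0),\ E\,u_0^+(L_0)]$.
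\item[(ii)] Let $S_K$ be a sum of $K$ independent uniform signs. The largest width of this interval over all observed laws is exactly
\[
\frac{E\sinh\{\Lambda|S_K|/(2K)\}}{\cosh^K\{\Lambda/(2K)\}},
\]
which is asymptotic to $\Lambda/\sqrt{2\pi K}$ as $K\to\infty$.
\item[(iii)] Suppose that there is no competing event, and that $Y$ and censoring follow an $N$-level Markov model as in Conditions 1--3, with censoring in place of $D$. For fixed $N\ge2$, the worst-case width has order $(\log K)^{N-2}/K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:cens}. For illustration, suppose that no individual's censoring hazard exceeds $0.2$ per year during a trial of 30 months, so that $\Lambda=0.5$. With quarterly visits ($K=10$), the largest width is about $0.06$.

\section{Discussion}
\label{sec:disc}
When covariates are measured at scheduled visits, the argument for an isolation condition also supports the accuracy of the analysis. Under full isolation, or under $A_Y$ partial isolation with bounded divergence, the ordinary g-formula has the best possible worst-case order of error, however irregular the covariate process is. A covariate partition alone gives no such guarantee. An analysis without isolation needs an additional argument, for example that the two blocks interact slowly relative to the visit schedule.

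Our results have several limitations. Sufficiency of the visit history is a substantive assumption, which will generally fail under measurement error. The constants $\Lambda$, $\gamma_0$ and $\mathcal I_0$ must be chosen from subject matter knowledge. Unlike Theorem \ref{thm:cens}, Theorem \ref{thm:bounds} has a remainder, so it does not resolve identified sets whose width is itself of order $1/K$. Under full isolation its bounds are valid, but we have not shown that they are attained. Finally, all results concern the population law, and we have not studied estimation of the bounds.

\appendix

\section{Proof of the bounds at a given observed law}
\label{app:bounds}
Write $\Delta=1/K$ and $\eps=\Lambda/K$, and fix a model with $A_Y$ partial isolation. By Conditions 3 and 4, the laws of $\bar L_k$ on $\{T>t_k\}$ in the two arms and under the assignment $(1,0)$ have the same null sets. We ignore such sets of histories.

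Let $y_a(\omega)=\int_{I_k}\lambda_a^Y\,dt$ and $d_a(\omega)=\int_{I_k}\lambda_a^D\,dt$, which lie in $[0,\eps]$. If survivors have continuation risk $v$, the risk at $t_k$ under $(1,0)$ is
\[
\sT v=\mu_0\Big[\int_{I_k}\lambda_1^Y(t)\exp\Big\{-\int_{t_k}^t(\lambda_1^Y+\lambda_0^D)\Big\}dt+e^{-y_1-d_0}\,v\Big].
\]
For any bounded functions $w_k$ of $\bar L_k$ with $w_K=0$, telescoping gives
\begin{equation}
\psi-E\,w_0(L_0)=\sum_{k=0}^{K-1}E_{10}\big\{I(T>t_k)(\sT w_{k+1}-w_k)(\bar L_k)\big\}.
\label{eq:tele}
\end{equation}

Call a pair $\pi=(\pi_0,\pi_1)$ of functions $\pi_a(t,l)\in[0,1]$ \emph{admissible} if $\nu_a[\pi_a(t,\cdot)]=\alpha_a(t)/\Lambda$ for $a=0,1$ and $t\in I_k$. Put
\[
\sB^\pi v=s_0\nu_0[v]+\Lambda\int_{I_k}\nu_0[\pi_1(1-v)+\pi_0v]\,dt .
\]
By the Neyman--Pearson lemma, the maximum and minimum of $\sB^\pi v$ over admissible pairs are $\sB^+v$ and $\sB^-v$. They are attained by thresholding the two variables that define $Q_0$ and $Q_1$, with a fractional value at ties. These choices are measurable in $(t,h,l)$.

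\begin{lemma}
\label{lem:step}
The following statements hold simultaneously for all $v$ with values in $[0,1]$.
\begin{enumerate}
\item[(i)] $\big|\sT v-s_0\nu_0[v]-\mu_0[y_1(1-v)+y_0v]\big|\le4\eps^2$.
\item[(ii)] For each model there is an admissible $\pi$ with $|\sT v-\sB^\pi v|\le\eps\tau+10\eps^2$.
\item[(iii)] For each measurable choice of admissible pairs, one for every $k$ and $h$, there is a compatible model with $\tau=0$ and $|\sT v-\sB^\pi v|\le7\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The time integral in $\sT v$ lies between $y_1e^{-2\eps}$ and $y_1$, so it is within $2\eps^2$ of $y_1$. Also $s_0\nu_0[v]=\mu_0[e^{-y_0-d_0}v]$. By the mean value theorem, $e^{-y_1-d_0}-e^{-y_0-d_0}$ is within $2\eps^2$ of $y_0-y_1$.

(ii) In arm $a$, the law of $\omega$ among those at risk at any $t\in I_k$ has a density in $[e^{-2\eps},e^{2\eps}]$ with respect to $\mu_a$. In particular it is within $2\eps$ of $\mu_a$ in total variation.

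Let $\tilde\pi_a(t,l)=\mu_a[\lambda_a^Y(t)\mid l]/\Lambda$. By the definition of $\tau$, the quantity $\mu_0[y_1(1-v)+y_0v]$ is within $\eps\tau$ of
\[
\Lambda\int_{I_k}\mu_0[\tilde\pi_1(1-v)+\tilde\pi_0v]\,dt.
\]
The function in brackets depends only on $l$ and lies in $[0,1]$. Replacing $\mu_0$ by $\nu_0$ therefore costs at most $2\eps^2$.

It remains to make $\tilde\pi$ admissible. With $x=\alpha_a(t)/\Lambda$, the density bounds give
\[
x\ge e^{-2\eps}\mu_a[\tilde\pi_a]\ge e^{-4\eps}\nu_a[\tilde\pi_a],
\qquad
1-x\ge e^{-4\eps}\nu_a[1-\tilde\pi_a].
\]
If $\nu_a[\tilde\pi_a]>x$, multiply $\tilde\pi_a$ by $x/\nu_a[\tilde\pi_a]$. If $\nu_a[\tilde\pi_a]<x$, multiply $1-\tilde\pi_a$ by $(1-x)/\nu_a[1-\tilde\pi_a]$. The result is admissible and uniformly within $4\eps$ of $\tilde\pi_a$, which costs another $4\eps^2$. Adding the error in (i) proves (ii).

(iii) Take $\omega=l$, so that $\tau=0$, and take $\lambda_a^D=\beta_a$. Define
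\begin{align*}
R_a(t,l)&=1+\int_t^{t_{k+1}}\Lambda\pi_a(u,l)\exp\Big(\int_t^u\alpha_a\Big)du,\\
\lambda_a^Y&=\frac{\Lambda\pi_a}{R_a}+\alpha_a\Big(1-\frac1{R_a}\Big),
\qquad
\mu_a(dl)\propto R_a(t_k,l)\,\nu_a(dl).
\end{align*}
Since $1\le R_a\le e^\eps$, we have $\lambda_a^Y\in[0,\Lambda]$ and $|\lambda_a^Y-\Lambda\pi_a|\le\Lambda\eps$. Positivity holds because $\nu_0$ and $\nu_1$ are equivalent.

Differentiation gives $-\partial_tR_a=\Lambda\pi_a+\alpha_a(R_a-1)=\lambda_a^YR_a$. Hence the law of $l$ among those at risk at $t$ in arm $a$ is proportional to $R_a(t,l)\nu_a(dl)$. At $t_{k+1}$ this law is $\nu_a$. The observed hazard of $Y$ is
\[
\frac{\nu_a[\Lambda\pi_a+\alpha_a(R_a-1)]}{\nu_a[R_a]}=\alpha_a,
\]
so the model is compatible. In (i), replacing $\lambda_a^Y$ by $\Lambda\pi_a$ costs at most $\eps^2$, and replacing $\mu_0$ by $\nu_0$ costs at most $2\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
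Because $\sT v\le1$, Lemma \ref{lem:step}(ii) gives
\[
\sT v_{k+1}^+\le v_k^++\eps\tau+10\eps^2,
\qquad
\sT v_{k+1}^-\ge v_k^--\eps\tau-10\eps^2 .
\]
Part (i) follows from \eqref{eq:tele}.

For part (ii), let $\pi^\pm$ attain $\sB^\pm v_{k+1}^\pm$ at every $k$ and $h$. The models of Lemma \ref{lem:step}(iii) satisfy $|\sT v_{k+1}^\pm-v_k^\pm|\le7\eps^2$. By \eqref{eq:tele}, their risks are within $7K\eps^2$ of $\psi^\pm$. The pairs $\theta\pi^++(1-\theta)\pi^-$ are admissible for $\theta\in[0,1]$. The hazards and densities constructed from them are uniformly continuous in $\theta$, so $\psi$ takes all intermediate values.
\end{proof}

\section{Proof of the limit for diffusions}
\label{app:diffusion}
Let $w_k=v(t_k,\cdot)$, so that $\sT w_{k+1}=w_k$ in the true model. By the Feynman--Kac formula and the smoothness assumptions, $v$ has bounded derivatives. Fix $Z_{t_k}=z$. Functions written without arguments are evaluated at $(t_k,z)$, and all remainders are uniform in $k$ and $z$.

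\emph{Step 1: the true model.} By It\^o's formula, a function of $(t,Z_t)$ with bounded derivatives has, for $t\in I_k$, mean within $O(\Delta)$ of its initial value and variance $O(\Delta)$. Thus $\alpha_a(t)=\lambda_a^Y+O(\Delta)$, and Lemma \ref{lem:step}(i) gives
\begin{equation}
w_k=s_0\nu_0[w_{k+1}]+\Delta\{\lambda_1^Y(1-v)+\lambda_0^Yv\}+O(\Delta^2).
\label{eq:true}
\end{equation}
Since $s_0=(1-\bar d_0)(1-\bar y_0)$, formula \eqref{eq:g} can be rewritten for any $w$ as
\begin{equation}
\sG w=s_0\nu_0[w]+(1-\bar d_0)\{\bar y_1(1-\nu_0[w])+\bar y_0\nu_0[w]\}.
\label{eq:g2}
\end{equation}
Here $\bar y_a=\Delta\lambda_a^Y+O(\Delta^2)$, $\bar d_0=O(\Delta)$ and $\nu_0[w_{k+1}]=v+O(\Delta)$. So $\sG w_{k+1}-w_k=O(\Delta^2)$. As $\sG$ does not increase supremum distances, $\psi^g-\psi=O(\Delta)$.

Let $\xi=(l-z)/\sqrt\Delta$. Girsanov's theorem and the It\^o isometry show that $\varrho=d\mu_0/d\mu_1$ is within $O(\Delta)$ in $L^2(\mu_1)$ of $1+\sqrt\Delta\,(b_0-b_1)\cdot\xi$, which is a function of $l$. Therefore $\tau=\frac12\mu_1\big[|\varrho-\mu_1[\varrho\mid l]|\big]=O(\Delta)$, and $\gamma=O(\Delta)$.

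\emph{Step 2: the one-step bounds.} Apply the same expansion relative to Wiener measure. Conditioning on survival multiplies densities by $1+O(\Delta)$. So the density $\rho_a$ of $\xi$ under $\nu_a$, relative to the standard normal law, and the function $w_{k+1}$ satisfy
\[
\rho_a=1+\sqrt\Delta\,b_a\cdot\xi+O(\Delta),
\qquad
w_{k+1}=v+\sqrt\Delta\,\nabla v\cdot\xi+O(\Delta)
\]
in Gaussian $L^2$. Let $E_\xi$ denote Gaussian expectation. For admissible $\pi$ and $x_a=\alpha_a(t)/\Lambda$, it follows that
\begin{align*}
\nu_0[\pi_0w_{k+1}]&=vx_0+\sqrt\Delta\,E_\xi[\pi_0\,\xi\cdot\nabla v]+O(\Delta),\\
\nu_0[\pi_1(1-w_{k+1})]&=(1-v)x_1-\sqrt\Delta\,E_\xi\big[\pi_1\,\xi\cdot\{\nabla v+(1-v)(b_1-b_0)\}\big]+O(\Delta),
\end{align*}
and $E_\xi\pi_a=x_a+O(\sqrt\Delta)$.

For any vector $\zeta$, the Neyman--Pearson lemma gives $|E_\xi[\pi_a\,\xi\cdot\zeta]|\le|\zeta|\,U(E_\xi\pi_a)$. Indicators of half-spaces normal to $\zeta$ give equality, with either sign, and can be chosen to have $\nu_a$-probability exactly $x_a$. Since $U$ is uniformly continuous, comparison with \eqref{eq:true} yields
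\begin{equation}
\sB^\pm w_{k+1}-w_k=\pm\Delta^{3/2}g(t_k,z)+o(\Delta^{3/2}).
\label{eq:gap}
\end{equation}

\emph{Step 3: the law of the history.} Take any compatible model with $A_Y$ partial isolation and $\gamma=0$, and mark its quantities with a prime. Let $q$ and $q'$ be the subprobability kernels, under $(1,0)$, of surviving $I_k$ with value $l$. Both have densities in $[e^{-\eps},e^\eps]$ with respect to $s_0\nu_0$. Thus $r_k=dq'/dq=1+O(\Delta)$.

The mass of $q$ is $\sT1-\sT0$, and likewise for $q'$. By Lemma \ref{lem:step}(ii), $\tau=O(\Delta)$ and $\TV(\nu_0,\nu_1)=O(\sqrt\Delta)$, both masses equal
\[
s_0+\int_{I_k}(\alpha_0-\alpha_1)\,dt+O(\Delta^{3/2}).
\]
Under the true model, the variables $V_j=I(T>t_{j+1})(r_j-1)$ are therefore $O(\Delta)$, with conditional means $O(\Delta^{3/2})$. Hence $E_{10}|\sum_{j<k}V_j|=O(\sqrt\Delta)$. On $\{T>t_k\}$ we have $\prod_{j<k}r_j=\exp\{\sum_{j<k}V_j+O(\Delta)\}$, with a bounded exponent. So the laws of $\bar L_k$ on $\{T>t_k\}$ in the two models differ by $O(\sqrt\Delta)$ in total variation.

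\emph{Step 4: summation.} Apply \eqref{eq:tele} to the primed model, with the true values $w_k$. By Lemma \ref{lem:step}(ii), \eqref{eq:gap} and Step 3,
\[
|\psi'-\psi|\le\Delta^{3/2}\sum_kE_{10}\{I(T>t_k)g(t_k,Z_{t_k})\}+o(\sqrt\Delta)=\sigma\sqrt\Delta+o(\sqrt\Delta),
\]
uniformly over primed models. Applying Lemma \ref{lem:step}(iii) to the pairs that attain $\sB^\pm w_{k+1}$ gives primed models with $\psi'-\psi=\pm\sigma\sqrt\Delta+o(\sqrt\Delta)$. By Theorem \ref{thm:bounds}, the supremum and infimum of $\psi'$ are within $O(\Delta)$ of $\psi^+$ and $\psi^-$. This proves Theorem \ref{thm:diffusion}. \qed

\section{Proof of the worst-case orders}
\label{app:rates}
\subsection{Variation of martingales on Markov chains}
The \emph{variation} of a martingale is the expected sum of its absolute increments. For a $[0,1]$-valued martingale with $K$ steps it is at most $\sqrt K/2$, by the Cauchy--Schwarz inequality. Let $\mathcal V_N(K)$ be the supremum of the variation of
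\[
u_k(X_k)=E\{f(X_m)\mid X_k\},\qquad k=0,\dots,m,
\]
over $m\le K$, functions $f$ with values in $[0,1]$, and time-inhomogeneous Markov chains with at most $N$ states at each time.

The next lemma is a version for Markov chains of known results on branching programs \cite{bv,steinberger,svw}. The reduction of the number of states through collisions comes from \cite{bv}, the use of residue classes from \cite{steinberger}, and the extremal trees from \cite{amano,bv}. We give a full proof because we need arbitrary transition probabilities.

\begin{lemma}
\label{lem:var}
For each fixed $N\ge2$, $\mathcal V_N(K)$ has order $(\log K)^{N-2}$ as $K\to\infty$.
\end{lemma}

\begin{proof}
\emph{Upper bound for $N=2$.} Let $\delta_k=\max u_k-\min u_k$. Let $p\le p'$ be the probabilities of moving, from the two states at time $k-1$, to the state with the larger value of $u_k$. Then $\delta_{k-1}=(p'-p)\delta_k$. The conditional mean absolute increments are $2p(1-p)\delta_k$ and $2p'(1-p')\delta_k$. Both are at most $2(p+1-p')\delta_k=2(\delta_k-\delta_{k-1})$. Summing gives $\mathcal V_2(K)\le2$.

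\emph{Induction on $N$.} We may take $X_0$ to be fixed. Label the states at time $k$ by $1,\dots,N$ so that $u_k$ is nondecreasing. Write $X_k=F_k(X_{k-1},\xi_k)$, where the $\xi_k$ are independent and uniform on $(0,1)$, and $F_k(z,\cdot)$ is the quantile function of the transition from $z$. Let $\eta_k$ be the sign of $\xi_k-1/2$. For a nondecreasing function $Q$,
\[
E|Q(\xi_k)-EQ(\xi_k)|\le2E|Q(\xi_k)-Q(1/2)|=2E\{\eta_kQ(\xi_k)\}.
\]
So the variation is at most $2\sum_kE\{\eta_kf(X_m)\}$.

All bijections $F_k(\cdot,\xi)$ have the same sum of values, and each value is nondecreasing in $\xi$. Hence the set of $\xi$ that give a bijection is an interval, possibly empty, on which the map is constant. Let its length be $1-a_k$. Call step $k$ \emph{active} unless $a_k<\xi_k<1-a_k$.

Condition on the set of active steps. The $\xi_k$ remain independent and symmetric about $1/2$. An inactive step applies a fixed map, so it contributes zero to the sum. A step is active with probability $\min(1,2a_k)$ and is non-bijective with probability $a_k$. So an active step is non-bijective with conditional probability at least $1/2$.

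Number the active steps consecutively, and divide them into residue classes modulo $H=\lceil2\log_2K\rceil+1$. Fix a class $k_1<\dots<k_p$, and condition further on all $\xi_k$ outside it. Except on an event of probability at most $K2^{-(H-1)}\le1/K$, there is a non-bijective step $j_i$ with $k_i<j_i<k_{i+1}$ for every $i<p$. In that case $X_0,X_{j_1},\dots,X_{j_{p-1}}$ is conditionally a Markov chain with at most $N-1$ states at each time.

Put $j_0=0$, and let $V_i$ be the conditional mean of $f(X_m)$ given $X_{j_i}$. For $i<p$, under the conditional law,
\[
E\{\eta_{k_i}f(X_m)\}=E\{\eta_{k_i}(V_i-V_{i-1})\}\le E|V_i-V_{i-1}|.
\]
The last step contributes at most $1$. The class thus contributes at most $\mathcal V_{N-1}(K)+1$ outside the exceptional event, and at most $K$ on it. Therefore
\[
\mathcal V_N(K)\le2H\{\mathcal V_{N-1}(K)+2\},
\]
which proves the upper bound.

\emph{Lower bound.} Take independent bits equal to $1$ with probability $p_0=\theta$, and build a tree of $N-1$ levels above them. A gate at level $j$ has $n_j$ independent inputs from level $j-1$, and outputs $1$ exactly when all of them are $0$. It outputs $1$ with probability $p_j=(1-p_{j-1})^{n_j}$.

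Fix an integer $w\ge1$ and choose the $n_j$ at $\theta=1/2$. For $j\le N-2$, take the least $n_j$ with $p_j\le2^{-w}$, so that $p_j\ge2^{-w-1}$. Take the least $n_{N-1}$ with $p_{N-1}\le1/2$, so that $p_{N-1}\ge1/4$. Then $n_j\le1+w2^{w+1}$, and the number of bits $m=\prod_jn_j$ is at most $K$ for a choice of $w$ of order $\log K$. Moreover,
\[
\Big|\frac{d\log p_j}{d\log p_{j-1}}\Big|=\frac{n_jp_{j-1}}{1-p_{j-1}}\ge\log\frac1{p_j},
\]
so $|dp_{N-1}/d\theta|\ge\frac12(\log2)^{N-1}w^{N-2}$ at $\theta=1/2$.

Read the bits from left to right. Among the gates above the next bit, record the highest level at which an input equal to $1$ has already arrived, or record $0$ if there is none. That gate will output $0$ whatever happens below it, and the gates above it have received only zeros. So this record can be updated from the next bit and its position. It is a Markov chain with $N$ states, whose final state we take to be the output $f$.

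At $\theta=1/2$, the score identity gives $dp_{N-1}/d\theta=2\sum_kE(\eta_kf)$, where $\eta_k=\pm1$ encodes the $k$th bit. This is at most twice the variation in absolute value, which proves the lower bound.
\end{proof}

\subsection{Upper bounds in Theorem \ref{thm:rates}}
\label{app:upper}
Cases (d) and (e) are trivial. In the other cases $\mathcal W_K\le2\sup|\psi^g-\psi|$, so it suffices to bound the error of the g-formula. Constants $C$ below depend only on $\Lambda$.

We have $\bar y_a=\mu_a[y_a]+O(\eps^2)$, $\bar d_0\le\eps$, and $\nu_0[w]=\mu_0[w]+O(\eps)$ for $0\le w\le1$. Subtracting \eqref{eq:g2} from Lemma \ref{lem:step}(i) gives
\[
\sT w-\sG w=\Cov_{\mu_0}(y_0-y_1,w)+(\mu_0[y_1]-\mu_1[y_1])(1-\mu_0[w])+O(\eps^2).
\]
Apply \eqref{eq:tele} with $w_k=v_k^g$. The law of $\bar L_k$ on $\{T>t_k\}$ under $(1,0)$ is at most its law under $M_0$. Hence
\begin{equation}
|\psi-\psi^g|\le\eps\sum_kE_{M_0}\big|w_{k+1}-\mu_0[w_{k+1}]\big|+\eps\sum_kE_{M_0}\TV(\mu_0,\mu_1)+\frac CK .
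\label{eq:master}
\end{equation}
The second sum is zero under full isolation. In general it is at most $\sqrt{K\mathcal I/2}$, by Pinsker's inequality, the Cauchy--Schwarz inequality and the chain rule for divergence.

For the first sum, put $e_k=w_k-\mu_0[w_{k+1}]$. By \eqref{eq:g}, $|e_k|\le C/K$. Since $w_k=\sum_{j\ge k}E_{M_0}(e_j\mid\bar L_k)$,
\[
w_{k+1}-\mu_0[w_{k+1}]=\sum_{j>k}\big\{E_{M_0}(e_j\mid\bar L_{k+1})-E_{M_0}(e_j\mid\bar L_k)\big\}.
\]
The first sum is thus at most the sum of the variations of $K$ martingales, each bounded by $C/K$. This is at most $C\sqrt K$. In case (a), each $e_j$ is a function of $L_j$ and the $L_j$ form a Markov chain under $M_0$, so it is at most $2C\mathcal V_N(K)$. Lemma \ref{lem:var} completes the upper bounds.

Under full isolation the same bounds hold with $\nu_1$ in place of $\nu_0$ in \eqref{eq:g}. Indeed, both have density $1+O(\eps)$ with respect to the law of $l$ under $\mu_0$. So $|\nu_1[w]-\nu_0[w]|\le C\eps\,\mu_0\big[|w-\mu_0[w]|\big]$, which only changes the first term of \eqref{eq:master} by a constant factor.

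\subsection{Lower bounds in Theorem \ref{thm:rates}}
\label{app:lower}
In each case we give two models with the same observed law. Hazards that are not specified are zero.

\emph{Case (a).} Take $m\le K^{1/3}$, a chain $X_0,\dots,X_m$ and a binary $f$ as in the lower bound of Lemma \ref{lem:var}. The variation is at least a constant times $(\log K)^{N-2}$. Let $r_k(z)$ be $1/N$ times the number of states $z'$ with $u_k(z')<u_k(z)$, and let $\bar r_k(X_{k-1})=E\{r_k(X_k)\mid X_{k-1}\}$.

For $k\le m$, the covariate moves from $X_{k-1}$ to $X_k$ during $I_{k-1}$, regardless of treatment. In the first model it moves at the start of the middle third of the interval, and $\lambda_1^Y=\Lambda r_k(X_k)$ on that third. In the second model it moves at the end of the middle third, and $\lambda_1^Y=\Lambda\bar r_k(X_{k-1})$ on that third. In both models, $\lambda_1^D=\Lambda-\lambda_1^Y$ on the middle third. After $t_m$ the covariate is constant and $\lambda_1^Y=\Lambda f(X_m)$.

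Before $t_m$ the all-cause hazards do not depend on the covariate, so survivors follow the same chain in both models. An event in $I_{k-1}$ has type $Y$ with probability $\bar r_k(X_{k-1})$ in both. The observed laws therefore agree.

Let $\kappa=1-e^{-\Lambda(1-t_m)}$. In the first model,
\[
1-\psi=E\Big[\exp\Big\{-\frac\eps3\sum_{k=1}^mr_k(X_k)\Big\}\{1-\kappa f(X_m)\}\Big],
\]
and $1-\psi'$ is the same expression with $\bar r_k(X_{k-1})$. Expanding the exponential,
\[
\psi'-\psi=\frac{\kappa\eps}3\sum_{k=1}^mE\Cov\{r_k(X_k),u_k(X_k)\mid X_{k-1}\}+O(m^2\eps^2).
\]
If $u_k(z)>u_k(z')$, then $r_k(z)-r_k(z')\ge1/N$. Writing the covariance with two conditionally independent copies of $X_k$ shows that it is at least
\[
\frac1{2N}E\big\{|u_k(X_k)-u_{k-1}(X_{k-1})|\ \big|\ X_{k-1}\big\}.
\]
The remainder is $O(K^{-4/3})$, so $\psi'-\psi$ is at least of order $(\log K)^{N-2}/K$.

\emph{Case (b).} Let $m=\lfloor K/2\rfloor$. At the midpoint of each of the first $m$ intervals, draw a uniform sign $\eta_k$, which is recorded at the next visit. On the second half of that interval set $\lambda_1^Y=\Lambda(1\pm\eta_k)/2$ and $\lambda_1^D=\Lambda-\lambda_1^Y$, with one choice of $\pm$ for each model. After $t_m$, set $\lambda_1^Y=\Lambda I(S_m>0)$, where $S_m$ is the sum of the signs. The observed laws agree as in case (a). With $\kappa=1-e^{-\Lambda(1-t_m)}$, the two values of $1-\psi$ are
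\[
e^{-m\eps/4}E\big[e^{\mp\eps S_m/4}\{1-\kappa I(S_m>0)\}\big].
\]
They differ by $\kappa e^{-m\eps/4}E\sinh(\eps|S_m|/4)$. Since $E|S_m|$ has order $\sqrt m$, this is at least of order $K^{-1/2}$.

\emph{Cases (c) and (d).} The covariate $Z$ equals $0$ except on the middle third of each interval. There it is a fresh Bernoulli variable with mean $1/2+\theta(1-a_D)$, where $0\le\theta\le1/4$. Let $\lambda_1^Y=\Lambda Z$. Every $L_k$ is zero, arm $0$ has no events, and arm $1$ does not involve $\theta$. So the observed law is the same for all $\theta$. However,
\[
1-\psi=\{1-(1/2+\theta)(1-e^{-\eps/3})\}^K,
\qquad
\frac{d\psi}{d\theta}\ge e^{-\Lambda/3}(1-e^{-\Lambda/3}),
\]
and $\mathcal I\le4K\theta^2$. For (c), compare $\theta=0$ with $\theta=\min\{1/4,\sqrt{\mathcal I_0/(4K)}\}$. For (d), compare $\theta=0$ with $\theta=1/4$.

\emph{Case (e).} Let $K\ge2$ and $\theta=\min(1/4,\sqrt{\mathcal I_0}/2)$. Both blocks start at $0$. In the first model, $Z_{A_D}$ is drawn at time $\Delta/3$ as a Bernoulli variable with mean $1/2+\theta(1-a_D)$, and $Z_{A_Y}$ copies it at time $2\Delta/3$. In the second model, $Z_{A_Y}$ is drawn first, with mean $1/2+\theta(1-a_Y)$, and $Z_{A_D}$ copies it. The blocks then keep their common value $Z$, and $\lambda_0^Y=\lambda_1^Y=\Lambda Z$ after time $1/2$. The observed laws agree and $\mathcal I\le4\theta^2\le\mathcal I_0$. The two values of $\psi$ are the risks in arms $0$ and $1$, which differ by $\theta(1-e^{-\Lambda/2})$ for every $K$. \qed

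\section{Proof of the results for censored data}
\label{app:cens}
In any compatible censoring model, the probability of escaping censoring during $I_k$, given $x$, lies in $[e^{-\eps},1]$. So the law $\mu$ of the outcome without censoring satisfies
\begin{equation}
1\le d\mu/dp\le e^\eps .
\label{eq:ratio}
\end{equation}
In particular, histories have the same null sets with and without censoring. The integrand of \eqref{eq:flow} is nondecreasing and $\Lambda$-Lipschitz in $R^F$. Picard iteration and Gronwall's inequality therefore give existence, uniqueness and measurability in $h$. They also show that $R^F$ depends monotonically and continuously on the first term of \eqref{eq:flow}.

\begin{lemma}
\label{lem:choquet}
For each $f$ with values in $[0,1]$, the maximum of $\mu[f]$ over specifications of the interval that are compatible with $(p,c)$ is $\mathsf Cf$.
\end{lemma}

\begin{proof}
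Fix a compatible specification and a set $F$. Let $r(t)$ be the probability that $x\in F$, $e(x)>t$ and no censoring has occurred by $t$. Such an individual is either observed to have an outcome in $F$ or censored later. So
\[
r(t)=p\{x\in F,\ e(x)>t\}+\int_t^{t_{k+1}}c_F(u)\,du,
\]
where $c_F$ is the subdensity of censoring with $x\in F$. Since $c_F\le\min(c,\Lambda r)$, we have $(r-R^F)^+(t)\le\Lambda\int_t^{t_{k+1}}(r-R^F)^+$. Gronwall's inequality gives $\mu(F)=r(t_k)\le R^F(t_k)$. Integrating over the sets $F=\{f>y\}$ gives $\mu[f]\le\mathsf Cf$.

To attain the bound, adjoin an independent uniform variable to $x$, and continue to write $p$ for the product measure. Breaking ties in $f$ with this variable gives a rank $\rho$, uniform on $[0,1]$ under the normalized $p$, such that each set $\{f>y\}$ is almost surely of the form $\{\rho\le z\}$. Let $R^z$ solve \eqref{eq:flow} for $F=\{\rho\le z\}$. It is continuous and nondecreasing in $z$, and $R^0=0$.

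The observed probability $S(t)$ of being at risk satisfies $c\le\Lambda S$, so uniqueness gives $R^1=S$. Hence there is a least $z^*(t)$ with $\Lambda R^{z^*(t)}(t)=c(t)$. Take $\omega=(x,\rho)$ and
\[
\lambda^C(t,\omega)=\Lambda I\{\rho\le z^*(t)\},
\qquad
\mu(d\omega)=\exp\Big(\int_{t_k}^{e(x)}\lambda^C\,dt\Big)\,p(d\omega).
\]
Under this measure, uncensored outcomes have law $p$. The mass at risk at $t$ with $\rho\le z$ is
\[
r^z(t)=\int I\{\rho\le z,\ e(x)>t\}\exp\Big(\int_t^{e(x)}\lambda^C\,du\Big)\,dp,
\]
and it solves the linear system
\[
r^z(t)=p\{\rho\le z,\ e(x)>t\}+\Lambda\int_t^{t_{k+1}}r^{\min\{z,z^*(u)\}}(u)\,du .
\]
By the choice of $z^*$, the functions $R^z$ solve the same system. Gronwall's inequality applied to $\sup_z|r^z-R^z|$ gives $r^z=R^z$. Thus $\mu$ has mass $R^1(t_k)=1$, and its censoring subdensity is $\Lambda R^{z^*(t)}(t)=c(t)$. Finally, $\mu(f>y)=R^{\{f>y\}}(t_k)$ for every $y$, so $\mu[f]=\mathsf Cf$.
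\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cens}]
(i) By Lemma \ref{lem:choquet} and backward induction, the risk without censoring, given the history at $t_k$, lies between $u_k^-$ and $u_k^+$. The construction in the lemma is measurable in $h$ and can be used in every interval, so both endpoints are attained. Now choose between the two extremal specifications in each interval by an unobserved coin with probability $\theta$. This preserves $(p,c)$ and makes $\psi_C$ a polynomial in $\theta$. All intermediate values are therefore attained.

(ii) We use the reduction to binary randomized response from \cite{kov}. Let $\mu$ and $\mu'$ be the outcome laws in an interval under two models with the same observed law. By \eqref{eq:ratio},
\[
P_+=\frac{e^\eps\mu-\mu'}{e^\eps-1}
\qquad\text{and}\qquad
P_-=\frac{e^\eps\mu'-\mu}{e^\eps-1}
\]
are probability kernels. With $\theta=e^\eps/(1+e^\eps)$, we have $\mu=\theta P_++(1-\theta)P_-$ and $\mu'=(1-\theta)P_++\theta P_-$. The two uncensored processes are thus the same randomized function of $K$ independent signs, which equal $+1$ with probability $\theta$ in one model and $1-\theta$ in the other.

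Relative to uniform signs, these two laws have densities $e^{\pm\eps S_K/2}/\cosh^K(\eps/2)$. Their total variation distance is the expression in the theorem, so it bounds $|\psi_C-\psi_C'|$. The asymptotic form follows from $E|S_K|\sim\sqrt{2K/\pi}$, $E|S_K|^3=O(K^{3/2})$ and $\eps|S_K|\le\Lambda$.

For attainment, let $\omega$ be a sign $\eta_k$ that is recorded at the next visit. In the first model, $\Pr(\eta_k=1)=\theta$ and $\lambda^C=\Lambda I(\eta_k=1)$. In the second, $\Pr(\eta_k=-1)=\theta$ and $\lambda^C=\Lambda I(\eta_k=-1)$. In both, the event of interest occurs at time $1$ exactly when $S_K>0$. Each model has censoring subdensity $\theta\Lambda e^{-\Lambda(t-t_k)}$, and each gives uncensored mass $1-\theta=\theta e^{-\eps}$ to both signs. So the observed laws agree. The event $\{S_K>0\}$ attains the total variation distance.

(iii) Regard the study as arm $1$ of a trial with full isolation, with censoring in the role of $D$, and let all hazards in arm $0$ be zero. Then $\psi=\psi_C$ and $\bar d_0=0$. The g-formula with $\nu_1$ in place of $\nu_0$ uses only arm $1$, and Appendix \ref{app:upper} bounds its error by a constant times $(\log K)^{N-2}/K$. The two models for case (a) in Appendix \ref{app:lower} have this form and give the matching lower bound.
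\end{proof}

\end{document}
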